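# On the Price of Reliable Free Exploration for Regret Minimization in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-armed bandits in which the first $T_{\rm FE}\sim\tau\ln T$ pulls incur no regret. Hou, Zhong and Tan (2026) call a policy $(\alpha,\beta)$-probably saving if, with probability $1-O(T^{-\beta})$, these pulls save an $\alpha$-fraction of what an oracle would save. They bound the regret of such policies from above and below, and a gap remains even for two-valued instances. We close this gap for all instances of a one-parameter exponential family with means in a compact interval. Up to an arbitrarily small relaxation of $(\alpha,\beta)$, the optimal regret constant is the oracle's constant plus the value of a deterministic game, which we call the *price of reliability*. One policy attains it on all instances simultaneously. For the class of all instances whose means are not nearly equal, we compute the price with its leading constant as $\alpha\to1$ and $\beta=o((1-\alpha)^3)$. As the budget grows, the price is of order $\beta$, then of order $\beta/(1-\alpha)^2$, and then zero. The cubic scale cannot be improved in general. For two-valued bandits we also obtain exact formulas at fixed $\alpha$ and $\beta$.

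## 1. Introduction

In this paper, we determine the optimal regret in the Regret Minimization (RM) with Free Exploration (FE) problem of Hou, Zhong and Tan (2026), henceforth HZT. An agent first makes $T_{\rm FE}$ free pulls and then enters a Regret Accumulation (RA) phase that lasts until time $T$. Every consistent policy must pull each suboptimal item logarithmically often. An oracle that knows the means therefore spends the free pulls on these compulsory samples, starting with the worst item.

HZT ask that a policy come close to the oracle's saving with high probability. This requirement has a cost in expected regret, because some free pulls must go toward checking that the others are well spent. We identify this cost exactly.

### 1.1 Motivating Examples

**Choosing what to test.** Suppose a trial budget is too small to rule out even the worst candidates. It should then be spent on those candidates. To be reliable, however, the experimenter must also test the apparently good ones, in case one of them is the worst.

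**Choosing when to stop.** With a larger budget, the experimenter should move on from the worst candidate once it has been tested enough. How much is enough depends on the mean of the best candidate, which must now be estimated accurately. We show that this second task is more expensive by a factor of order $(1-\alpha)^{-2}$.

| Question | HZT | This work |
|---|---|---|
| Optimal regret on general instances | Unmatched bounds | Exact (Theorem 7), with closed forms as $\alpha\to1$ (Theorem 9) |
| Their two-valued Bernoulli class | Gap of order $L_{\rm g}\beta$ | Exact formula (Proposition 11) |
| Existence of probably saving policies | Separate necessary and sufficient conditions | Exact criterion (Theorem 7), explicit thresholds (Corollary 10, Proposition 12) |
| Oracle regret | Benchmark | Attained when no reliability is required |

*Table 1: Comparison with the closest work.*

### 1.2 Main Contributions

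- We introduce the *saving game* and its value $V(\nu)$. The optimal regret of probably saving policies is $(\mathfrak R^*(\nu)+V(\nu)+o(1))\ln T$, where $\mathfrak R^*(\nu)$ is the oracle's constant. This result does not require two-valued instances, small gaps or small $\beta$.
- We devise AT-KLUCB, which combines an FE policy called Anchored Tracking (AT) with a history-aware KL-UCB. It attains the optimum on every instance at once.
- We prove the matching lower bound. The argument changes the reward distributions during the FE phase, in response to the pulls made so far.
- We evaluate the price in closed form and identify its phase transitions. On the two-valued class of HZT, their upper bound on the excess over the oracle exceeds the true value by a factor of more than $64$.

### 1.3 Related Works

Lai and Robbins (1985) established the lower bound for classical RM. KL-UCB attains it for exponential families (Garivier and Cappé, 2011; Cappé et al., 2013). Shivaswamy and Joachims (2012) and Cheung and Lyu (2024) study RM with a fixed historical data set. Degenne et al. (2018) consider free observations spread over the horizon, and the worst-first allocation already appears in their lower bound. Simchi-Levi et al. (2023) study the trade-off between expected regret and its tail without an FE phase.

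The formulation, the oracle saving and the class of probably saving policies are due to HZT. They propose the policy UFE-KLUCB-H and derive lower bounds by perturbing several items at once. They also note, in a two-item example, that any fraction below one of the oracle saving can be obtained in expectation.

Our main tool comes from fixed-budget best arm identification. Komiyama et al. (2022) characterize the minimax error exponent through batch oracles and attain it by Delayed Optimal Tracking. The round structure of our game and the stored means in AT are adapted from their work. The new difficulty is to minimize an expectation on every instance while respecting an exponential constraint on all the others. The existence of a simultaneously optimal policy contrasts with fixed-budget identification, where the static-oracle exponent cannot in general be attained on all instances (Degenne, 2023; Goldberger, 2026). Our static program is in the spirit of Graves and Lai (1997), and the proof of Theorem 8 uses the explore-then-verify idea of Karnin (2016).

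## 2. Problem Formulation

**Notations:** Let $[L]=\{1,\dots,L\}$, $x_\pm=\max\{\pm x,0\}$ and $n=\ln T$. We write $\|\cdot\|$ for the maximum norm. Rewards come from a known regular one-parameter canonical exponential family, indexed by its mean in an open interval $\mathcal M$. If $v(\cdot)>0$ is the variance function, the KL divergence is
$$d(x,y)=\int_x^y\frac{z-x}{v(z)}\,\mathrm dz .\tag{1}$$
We use Chernoff's bound in the following form. If $\bar X$ averages $m$ samples with mean $y$, then each of the events $\{\bar X\le y,\ m\,d(\bar X,y)\ge t\}$ and $\{\bar X\ge y,\ m\,d(\bar X,y)\ge t\}$ has probability at most $e^{-t}$.

An instance is a vector of means $\mu\in\mathcal M^L$. Let
$$\mu^*=\max_i\mu_i,\qquad \Delta_i(\mu)=\mu^*-\mu_i,\qquad c_i(\mu)=1/d(\mu_i,\mu^*)\in(0,\infty].$$
We call $c_i(\mu)$ the *cap* of item $i$, and we omit the argument when it is clear. We assume $T_{\rm FE}/n\to\tau\in(0,\infty)$.

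A policy $\pi$ may be randomized and may depend on $T$. It pulls item $i_t$ at time $t$, and $N\in\mathbb N^L$ counts its pulls in the FE phase. Its regret is
$$R_T(\pi;\mu)=\mathbb E_\mu\sum_{t=T_{\rm FE}+1}^T\Delta_{i_t}(\mu).$$
We denote the upper and lower limits of $R_T/n$ by $\overline{\mathfrak R}(\pi,\mu)$ and $\underline{\mathfrak R}(\pi,\mu)$. The policy is *consistent* if $R_T(\pi;\mu)=o(T^p)$ for all $p>0$ and all $\mu\in\mathcal M^L$.

Let $W_t=\{w\in[0,\infty)^L:\sum_iw_i=t\}$ be the set of allocations of mass $t$. Define
$$S_\mu(w)=\sum_i\Delta_i(\mu)\min\{w_i,c_i(\mu)\},\qquad S^*_\mu=\max_{w\in W_\tau}S_\mu(w),\qquad \ell_\mu(w)=S^*_\mu-S_\mu(w).$$
The empirical and oracle saved regrets of HZT are
$$\widehat{\rm Save}=nS_\mu(N/n)\qquad\text{and}\qquad{\rm Save}^*=n\max_{w\in W_{T_{\rm FE}/n}}S_\mu(w).$$
The function $S_\mu$ is nondecreasing, and
$$S_\mu(rw)\ge rS_\mu(w)\qquad\text{for }r\in[0,1].\tag{2}$$
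Hence ${\rm Save}^*=(1+o(1))\,nS^*_\mu$, uniformly in $\mu$. The oracle's regret constant is
$$\mathfrak R^*(\mu)=\sum_{i:\Delta_i>0}\Delta_ic_i-S^*_\mu .$$

Fix any compact interval $I=[\underline m,\overline m]\subset\mathcal M$ and any class $\Lambda\subset I^L$. For Bernoulli rewards, restricting to $I$ corresponds to the variance lower bound assumed by HZT. The fraction $\alpha$ may be a constant or, more generally, a function $\Lambda\to[0,1]$. We take $\beta>0$.

**Definition 1.** A policy is *$(\alpha,\beta)$-probably saving* on $\Lambda$ if
$$\mathbb P_\mu\big(\widehat{\rm Save}<\alpha(\mu)\,{\rm Save}^*\big)=O(T^{-\beta})\qquad\text{for every }\mu\in\Lambda.$$
We denote the set of consistent policies with this property by $\Pi(\alpha,\beta)$. Its *closure* is $\overline\Pi(\alpha,\beta)=\bigcap_{0<r<1}\Pi(r\alpha,r\beta)$.

## 3. The Saving Game: A Deterministic Model of the FE Phase

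A failure probability of $T^{-\beta}$ allows the agent to disregard an instance once the data have accumulated $\beta n$ nats of evidence against it. On every other instance, the agent must save enough. This suggests the following game, in which Nature chooses what the data look like.

**Definition 2 (Saving game).** The game $\mathcal G_K$ has $K$ rounds. In round $k$, Nature announces $\lambda^k\in I^L$, and then the agent chooses $u^k\in W_{\tau/K}$. Let
$$w=\sum_{k=1}^Ku^k,\qquad J(\mu)=\sum_{k=1}^K\sum_iu_i^k\,d(\lambda_i^k,\mu_i).$$
An instance $\mu$ *survives* if $J(\mu)<\beta$. The agent *wins* if $S_\mu(w)\ge\alpha(\mu)S^*_\mu$ for every surviving $\mu\in\Lambda$.

A strategy $\sigma$ chooses $u^k$ as a function of $\lambda^1,\dots,\lambda^k$. It is *winning* if it wins against every sequence of announcements. The pair $(\alpha,\beta)$ is *feasible* if every $\mathcal G_K$ has a winning strategy.

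For $\nu\in I^L$, let $w^\sigma(\nu)$ be the final allocation of $\sigma$ when Nature always announces $\nu$. The *price of reliability* is
$$V(\nu)=V(\nu;\Lambda,\alpha,\beta)=\sup_KV_K(\nu),\qquad V_K(\nu)=\inf_{\sigma\text{ winning in }\mathcal G_K}\ell_\nu(w^\sigma(\nu)),$$
with $\inf\emptyset=\infty$. It is nondecreasing in $\Lambda$, $\alpha$ and $\beta$.

A winning strategy must in particular win against the constant sequence. Therefore $V(\nu)\ge V_{\rm s}(\nu)$, where the *static program* is
$$V_{\rm s}(\nu;\Lambda,\alpha,\beta)=\min\Big\{\ell_\nu(w):\ w\in W_\tau,\ \ S_\mu(w)\ge\alpha(\mu)S^*_\mu\ \text{ for all }\mu\in\Lambda\text{ with }\sum_iw_id(\nu_i,\mu_i)<\beta\Big\}.\tag{3}$$
Its constraint set is compact, so the minimum is attained whenever that set is nonempty.

## 4. Upper Bound on the Regret

Our policy AT-KLUCB runs AT in the FE phase and a history-aware KL-UCB in the RA phase.

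### 4.1 Free Exploration Policy: AT

Set
$$K=\lceil n^{1/4}\rceil,\qquad \xi=n^{-1/16},\qquad h=\Big\lfloor\frac{T_{\rm FE}-KL}{K+L}\Big\rfloor,\qquad n'=\frac{hK}{\tau}.$$
Then $n'/n\to1$. We only consider $T$ large enough that $h\ge1$ and $\xi<1$. Let $z\mapsto[z]$ round $I^L$ to a finite grid in $I^L$, with error at most $\xi$. A *clipped mean* is an empirical mean projected onto $I$.

> **Algorithm 1: Anchored Tracking (AT)**
>
> **Inputs:** $T$, $T_{\rm FE}$, $\Lambda$ and a feasible pair $(\alpha,\beta)$.
>
> 1. Pull every item $h$ times. Let $z^1$ be the vector of clipped means.
> 2. Choose an *anchor* $\tilde\nu\in I^L$ with $\|\tilde\nu-[z^1]\|\le2\xi$ and a winning strategy $\sigma$ of $\mathcal G_K$. Choose the pair to minimize $\ell_{\tilde\nu}(w^\sigma(\tilde\nu))$ to within $\xi$. One such pair is fixed in advance for each grid point.
> 3. For $k=1,\dots,K$:
>    - Set $\lambda^k=\tilde\nu$ if $\|z^k-\tilde\nu\|\le5\xi$, and $\lambda^k=[z^k]$ otherwise.
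>    - Let $u^k$ be the response of $\sigma$ to $\lambda^1,\dots,\lambda^k$.
>    - Pull each item $i$ exactly $m_i^k=\lceil n'u_i^k\rceil$ times. Let $Y_i^k$ be the clipped mean of these new samples, with $Y_i^k=z_i^k$ if $m_i^k=0$.
>    - Set $z_i^{k+1}=(1-m_i^k/h)\,z_i^k+(m_i^k/h)\,Y_i^k$.
> 4. Spend any remaining free pulls arbitrarily.

Since $m_i^k\le h$, every $z^k$ lies in $I^L$. Steps 1–3 use at most $Lh+K(h+L)\le T_{\rm FE}$ pulls.

The stored means $z^k$, taken from Komiyama et al. (2022), let the agent see Nature's move before responding. They are not enough to control the expected regret, because a winning strategy may react discontinuously to tiny fluctuations. The anchor addresses this. On typical data, $\sigma$ receives an exactly constant sequence, whose value is the most favorable one near the truth.

**Theorem 3.** There is a sequence $\epsilon_T\to0$, independent of $(\Lambda,\alpha,\beta)$, such that the following hold for AT whenever $(\alpha,\beta)$ is feasible.

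(i) For all $\mu\in\Lambda$,
$$\mathbb P_\mu\big(\widehat{\rm Save}<(1-\epsilon_T)\,\alpha(\mu)\,{\rm Save}^*\big)\le T^{-(1-\epsilon_T)\beta+\epsilon_T}.$$

(ii) For all $\nu\in I^L$, we have $\mathbb E_\nu\,\ell_\nu(N/n)\le V(\nu)+\epsilon_T$.

The proof is in Appendix A.1.

### 4.2 Regret Accumulation Policy: KL-UCB with History

Let $T_i$ and $\hat\mu_i$ be the current pull count and empirical mean of item $i$, including the FE phase. In the RA phase, we pull an item that maximizes
$$\sup\{q\in\mathcal M:\ T_i\,d^+(\hat\mu_i,q)\le n\},\qquad\text{where } d^+(x,q)=d(x,q)\mathbf 1\{x<q\}.$$
An item that has not been pulled has index $\sup\mathcal M$. This is the KLUCB-H policy of HZT, with the divergence of the family and the threshold $\ln T$.

**Lemma 4.** After any FE policy, this RA policy satisfies
$$R_T(\pi;\nu)/n\le\mathfrak R^*(\nu)+\mathbb E_\nu\,\ell_\nu(N/n)+o(1)\qquad\text{for every }\nu\in\mathcal M^L.$$
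In particular, the combined policy is consistent.

The proof is in Appendix A.2.

## 5. Lower Bound and Asymptotic Optimality

### 5.1 Information-Theoretic Lower Bound

We first show that Lemma 4 cannot be improved.

**Lemma 5.** Every consistent policy satisfies
$$R_T(\pi;\nu)/n\ge\mathfrak R^*(\nu)+\mathbb E_\nu\,\ell_\nu(N/n)-o(1)\qquad\text{for every }\nu\in\mathcal M^L.$$

The corresponding lemma of HZT has $\ell_\nu(\mathbb E_\nu N/n)$ in place of $\mathbb E_\nu\ell_\nu(N/n)$. We need the stronger form because the reliable allocations need not form a convex set.

**Theorem 6.** If $\pi\in\overline\Pi(\alpha,\beta)$, then $(\alpha,\beta)$ is feasible and
$$\underline{\mathfrak R}(\pi,\nu)\ge\mathfrak R^*(\nu)+V(\nu)\qquad\text{for every }\nu\in I^L.$$

Both results are proved in Appendix B. The idea is that a policy with smaller regret reaches a losing position of the game with non-vanishing probability. From that position, we let the rewards follow Nature's winning strategy, and a change of measure contradicts reliability.

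### 5.2 Asymptotic Optimality

Let $V^+(\nu)=\lim_{r\downarrow1}V(\nu;\Lambda,r\alpha,r\beta)$. By monotonicity, for each $\nu$ we have $V^+(\nu)=V(\nu)$ at all but countably many points of any ray $\{(r\alpha,r\beta):r>0\}$.

**Theorem 7 (Optimal regret).**

(i) The class $\overline\Pi(\alpha,\beta)$ is nonempty if and only if $(\alpha,\beta)$ is feasible. In that case $\pi=\text{AT-KLUCB}$ belongs to it, and for all $\nu\in I^L$,
$$\overline{\mathfrak R}(\pi,\nu)=\min_{\pi'\in\overline\Pi(\alpha,\beta)}\underline{\mathfrak R}(\pi',\nu)=\mathfrak R^*(\nu)+V(\nu).$$

(ii) Suppose $(r\alpha,r\beta)$ is feasible for some $r>1$. Then a single policy $\pi\in\Pi(\alpha,\beta)$ satisfies $\overline{\mathfrak R}(\pi,\nu)\le\mathfrak R^*(\nu)+V^+(\nu)$ for all $\nu\in I^L$. It is optimal in $\Pi(\alpha,\beta)$ wherever $V^+(\nu)=V(\nu)$.

(iii) With $\Lambda=\emptyset$, AT-KLUCB attains the oracle's constant $\mathfrak R^*(\nu)$ on every $\nu\in I^L$, and no consistent policy does better.

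This theorem and the remaining results of the section are proved in Appendix C.

### 5.3 The Price on General Instances

From now on $\alpha$ is a constant. For $0<\delta\le\overline m-\underline m$, let
$$\Lambda_\delta=\{\mu\in I^L:\ \max_i\mu_i-\min_i\mu_i\ge\delta\}.$$
The game reduces to the static program, up to a perturbation of order $\beta^{1/3}$.

**Theorem 8.** There is a constant $C$, depending only on the family, $I$, $L$ and $\tau$, with the following property. Let $\Lambda\subset\Lambda_\delta$ and suppose that $\kappa:=C\beta^{1/3}/\delta\le1-\alpha$. Then $(\alpha,\beta)$ is feasible, and for all $\nu\in I^L$,
$$V_{\rm s}(\nu;\Lambda,\alpha,\beta)\le V(\nu;\Lambda,\alpha,\beta)\le V_{\rm s}(\nu;\Lambda^+,\alpha+\kappa,\beta).$$
Here $\Lambda^+\subset\Lambda_{\delta/2}$ is the set of points of $I^L$ within distance $\kappa\delta/4$ of $\Lambda$.

We now solve the static program asymptotically. Fix $\nu$ in the interior of $I^L$, with $\nu_1\ge\dots\ge\nu_L$ and $\nu_1>\nu_L$. Let $L_{\rm g}$ be its number of optimal items. Except for at most $L-1$ values of $\tau$, there is a unique *level* $\theta\in\{\nu_1,\dots,\nu_L\}$ such that
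$$\sum_{i:\nu_i<\theta}c_i<\tau<\sum_{i:\nu_i\le\theta}c_i.\tag{4}$$
Let $\mathcal A$, $\mathcal B$ and $\mathcal C$ be the sets of items with means above, below and equal to $\theta$. The oracle fills the caps in $\mathcal B$ and spends the rest on $\mathcal C$.

**Theorem 9 (Three phases).** Assume (4) and take $\Lambda=\Lambda_\delta$. Let $\alpha\to1$ and $\beta^{1/3}=o((1-\alpha)\delta)$, where either $\delta\to0$ or $\delta$ is fixed in $(0,\nu_2-\nu_L)$. Then the following statements hold for both $V$ and $V^+$.

(a) *Small budget, $\mathcal B=\emptyset$.* If $|\mathcal A|\ge2$ and $d(\theta,\overline m)>|\mathcal C|/\tau$, define $\bar\theta\in(\nu_1,\overline m)$ by $d(\theta,\bar\theta)=|\mathcal C|/\tau$, and set $e_i=\min\{d(\nu_i,\theta),d(\nu_i,\bar\theta)\}$. Otherwise set $e_i=d(\nu_i,\theta)$. Then
$$V(\nu)=(1+o(1))\,\beta\sum_{i\in\mathcal A}\frac{\nu_i-\theta}{e_i}.$$

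(b) *Moderate budget, $\mathcal A\ne\emptyset\ne\mathcal B$.* Let
$$\phi_i=\frac{\Delta_ic_i^2}{v(\nu_1)},\qquad\Gamma_+=(\nu_1-\theta)\sum_{i\in\mathcal B}\phi_i,\qquad\Gamma_-=\sum_{i\in\mathcal B}(\theta-\nu_i)\phi_i.$$
Then
$$V(\nu)=(1+o(1))\,\frac{2v(\nu_1)(\nu_1-\theta)\max\{L_{\rm g}\Gamma_+^2,\Gamma_-^2\}}{(S^*_\nu)^2}\cdot\frac{\beta}{(1-\alpha)^2}.$$

(c) *Large budget, $\mathcal A=\emptyset$.* Eventually $V(\nu)=0$.

In phase (a), each item of $\mathcal A$ is checked from both sides. It must not be the worst item. It also must not be so good that the caps in $\mathcal C$ are exceeded. In phase (b), the price comes from estimating $\nu_1$. The constants $\Gamma_+$ and $\Gamma_-$ are the losses per unit of under- and overestimation.

The next result shows that, for fixed $\delta$, the regime of Theorem 9 extends up to the scale at which reliable policies cease to exist.

**Corollary 10.** Let $L\ge3$ and $\tau>1/d(\underline m,\overline m)$, and fix $\delta<\overline m-\underline m$. Then, as $\alpha\to1$,
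$$\sup\{\beta:(\alpha,\beta)\text{ is feasible on }\Lambda_\delta\}=\Theta\big((1-\alpha)^3\big).$$

### 5.4 The Price on Two-Valued Instances

Let $\nu=(a^{L_{\rm g}},b^{L_{\rm b}})$, where exponents denote repetition. It has $L_{\rm g}$ good items of mean $a$ and $L_{\rm b}$ bad items of mean $b<a$. Following HZT, write $\tau=\gamma L_{\rm b}/d(b,a)$.

For Gaussian rewards with $L_{\rm g}\ge2$, $\gamma<1$ and $I$ wide enough, Theorem 9(a) gives
$$V(\nu)=(1+o(1))\,\frac{L_{\rm g}(a-b)\beta}{d(b,a)}\max\Big\{1,\frac{\gamma}{(1-\sqrt\gamma)^2}\Big\}.$$
Reliability over all of $\Lambda_\delta$ thus creates a further transition at $\gamma=1/4$.

The tightness result of HZT (their Section 5.2) requires reliability on only a few Bernoulli instances. Let $a=\frac12+\varepsilon$, $b=\frac12$ and $b^-=\frac12-\varepsilon$ lie in $I$, and let $L_{\rm g}\ge L_{\rm b}\ge1$. For $k\in[L_{\rm g}]$, let $\Lambda^{(k)}$ consist of all relabelings of
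$$(a^{L_{\rm g}},b^{L_{\rm b}}),\qquad(b^{L_{\rm g}},a^{L_{\rm b}}),\qquad(a^{L_{\rm g}-k},(b^-)^k,b^{L_{\rm b}}),\qquad((b^-)^{L_{\rm g}},b^{L_{\rm b}}).$$
These are their instances $\nu,\nu^{(1)},\nu^{(2)},\nu^{(3)}$. The choice $k=L_{\rm g}$ covers the case in which $\nu^{(2)}$ is not used. Let
$$\chi=-\tfrac12\ln\Big(\tfrac12+\sqrt{\tfrac14-\varepsilon^2}\Big)=\big(\tfrac14+O(\varepsilon^2)\big)\,d(b,a).$$

**Proposition 11.** Let $\gamma\le1$, $\alpha>2/3$ and $(1-\alpha)\tau>L\beta/\chi$. Suppose that $k=L_{\rm g}$ or $k\ge\tau\,d(b^-,a)$. Then $(\alpha,\beta)$ is feasible on $\Lambda^{(k)}$, and
$$V(\nu)=V^+(\nu)=\frac{L_{\rm g}}{k}\cdot\frac{\varepsilon\beta}{d(a,b^-)}.$$

In their middle budget regime, HZT obtain $\alpha=1-(c+2)^2L_{\rm g}\beta/(\gamma L_{\rm b})+O(\varepsilon)$, where $c>2$ is a parameter of their algorithm. For small $\varepsilon$, this $\alpha$ satisfies $(1-\alpha)\tau>L\beta/\chi$, because $4L\le8L_{\rm g}<(c+2)^2L_{\rm g}$. Their regret bound exceeds $\mathfrak R^*(\nu)$ by
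$$\big((c+2)^2L_{\rm g}\beta+O(\varepsilon)\big)\frac{\varepsilon}{d(b,a)}.$$
As $\varepsilon\to0$, this is $4k(c+2)^2>64k$ times the exact price at the same $\alpha$ and $\beta$.

Finally, on the relabelings of $\nu$ alone, we can locate the boundary of feasibility exactly, for any family and any gap.

**Proposition 12.** Let $a>b$ lie in $I$, let $\gamma\le1$, and let $\Lambda$ be the set of relabelings of $\nu$. Put $j=\lceil\gamma L_{\rm b}\rceil-1$ and
$$\psi=\min_{x\in I}\Big\{d(x,a)+\frac{L_{\rm b}-j}{L_{\rm g}}\,d(x,b)\Big\}.$$
Suppose that $1-\alpha<\big(1-\frac{j}{\gamma L_{\rm b}}\big)\frac{L_{\rm g}}{L-j}$. Then $(\alpha,\beta)$ is feasible if and only if $\beta\le(1-\alpha)\tau\psi$. In that case $V(\nu)=0$.

## 6. Conclusions and Future Works

**Conclusions.** The oracle's regret is attainable in expectation, and the cost of a high-probability guarantee is the value of the saving game. One policy is optimal on all instances. For $\alpha$ near one, the cost is largest at moderate budgets, where the agent must decide when to stop sampling the worst items.

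**Future Works.** AT requires a near-optimal strategy of the game. Appendix C gives explicit strategies in the settings of Theorem 9 and Propositions 11 and 12, but we do not have an efficient method for general $(\Lambda,\alpha,\beta)$. Our guarantees are asymptotic in $T$, and we make no claim about moderate horizons. Theorem 7 also covers the critical window $\beta\asymp(1-\alpha)^3$ and the finitely many budgets excluded by (4), but closed forms for these cases remain open.

## Appendix A. Proof of the Upper Bounds

The proofs use the Lipschitz bounds of Lemma 13 and the loss identity of Lemma 14, both given in Appendix D.

### A.1 Proof of Theorem 3

All implied constants in this proof are independent of $\Lambda,\alpha,\beta,\mu$ and $\nu$. Let $w$ and $J$ refer to the play $(\lambda^k,u^k)_{k\le K}$ generated by AT. Since $N\ge n'w$, (2) gives
$$S_\mu(N/n)\ge\min\{1,n'/n\}\,S_\mu(w)\qquad\text{for all }\mu.\tag{5}$$

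**Part (i).** Put $m_i^0=h$ and $Y_i^0=z_i^1$, and define
$$D=\sum_{k=0}^K\sum_im_i^k\,d(Y_i^k,\mu_i).$$
By convexity of $d(\cdot,\mu_i)$, for $k\ge1$,
$$m_i^k\,d(z_i^k,\mu_i)\le m_i^k\,d(Y_i^k,\mu_i)+h\,d(z_i^k,\mu_i)-h\,d(z_i^{k+1},\mu_i).$$
Summing over $k$ and $i$ gives $\sum_{k\ge1}\sum_im_i^kd(z_i^k,\mu_i)\le D$. We always have $\|\lambda^k-z^k\|\le5\xi$ and $n'u_i^k\le m_i^k$. Hence
$$n'J(\mu)\le D+O(n\xi).$$

Each $m_i^k$ is fixed before its samples are drawn. Clipping moves an empirical mean toward $\mu_i\in I$, so it can only decrease $d(\cdot,\mu_i)$. By Chernoff's bound, each summand $Z$ of $D$ therefore satisfies $\mathbb P_\mu(Z\ge t\mid\text{past})\le2e^{-t}$. Integrating this tail gives $\mathbb E_\mu[e^{(1-\xi)Z}\mid\text{past}]\le2/\xi$.

There are $L(K+1)$ summands, so Markov's inequality yields
$$\mathbb P_\mu(J(\mu)\ge\beta)\le\exp\Big(-(1-\xi)n'\beta+O(n\xi)+L(K+1)\ln\frac2\xi\Big)=T^{-(1-o(1))\beta+o(1)}.$$
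If instead $J(\mu)<\beta$, then $S_\mu(w)\ge\alpha(\mu)S^*_\mu$, because $\sigma$ is winning. Together with (5), this proves (i).

**Part (ii).** The update rule gives
$$|z_i^{k+1}-\nu_i|\le|z_i^k-\nu_i|+\frac{m_i^k}{h}|Y_i^k-\nu_i|.$$
Under $\mathbb P_\nu$, the last term has expectation at most $\sqrt{v(\nu_i)/h}$, and so does $|z_i^1-\nu_i|$. Therefore
$$\mathbb E_\nu\max_k\|z^k-\nu\|=O(K/\sqrt h)=O(n^{-1/8}).$$
By Markov's inequality, the event $\max_k\|z^k-\nu\|\le\xi$ has probability $1-O(\xi)$.

On this event, $\|\nu-[z^1]\|\le2\xi$, so $\nu$ is a candidate in Step 2. It follows that $\ell_{\tilde\nu}(w^\sigma(\tilde\nu))\le V_K(\nu)+\xi$. Moreover, $\|\tilde\nu-\nu\|\le4\xi$, so $\|z^k-\tilde\nu\|\le5\xi$ for all $k$. Thus every $\lambda^k$ equals $\tilde\nu$, and $w=w^\sigma(\tilde\nu)$. Lemma 13 and (5) now give $\ell_\nu(N/n)\le V(\nu)+o(1)$.

Off this event, $\ell_\nu(N/n)\le S^*_\nu=O(1)$. This proves (ii). ∎

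### A.2 Proof of Lemma 4

Let item $1$ be optimal, and let $\hat\mu_{i,s}$ be the mean of the first $s$ samples of item $i$. Fix a suboptimal item $i$ and $\epsilon\in(0,\Delta_i/2)$. Put $q=\nu^*-\epsilon$.

By (1), $d(x,\nu^*)\ge d(x,q)+d(q,\nu^*)$ for $x\le q$. Chernoff's bound therefore gives
$$\mathbb P_\nu\big(\exists s:\ s\,d^+(\hat\mu_{1,s},q)>n\big)\le\sum_{s\ge1}e^{-n-s\,d(q,\nu^*)}=O(1/T).$$
This event contributes $O(1)$ to the regret.

Off this event, the index of item $1$ is always at least $q$. An RA pull of item $i$ with current count $s\ge1$ then requires $s\,d^+(\hat\mu_{i,s},q)\le n$. Hence either $\hat\mu_{i,s}>\nu_i+\epsilon$ or $s\le n/d(\nu_i+\epsilon,q)$. The first alternative holds for $O(1)$ values of $s$ in expectation. So the expected number of RA pulls of item $i$ is at most
$$\mathbb E_\nu\Big(\frac{n}{d(\nu_i+\epsilon,\nu^*-\epsilon)}-N_i\Big)_++O(1).$$
Divide by $n$, let $T\to\infty$ and then $\epsilon\to0$. The claim follows from the identity
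$$\sum_{i:\Delta_i>0}\Delta_i(c_i-w_i)_+=\mathfrak R^*(\nu)+\ell_\nu(w).\tag{6}$$
∎

## Appendix B. Proof of the Lower Bounds

### B.1 Proof of Lemma 5

We follow the argument of Lai and Robbins (1985). Fix a suboptimal item $i$ and $\epsilon\in(0,1)$. Choose $q\in\mathcal M$ with $q>\nu^*$ and $(1-\epsilon)c_i\,d(\nu_i,q)<1-\epsilon/2$. Let $\mu$ be $\nu$ with $\nu_i$ replaced by $q$. Let $E$ be the event that item $i$ is pulled at most $(1-\epsilon)c_in$ times up to time $T$.

On $E$, there are $T-O(n)$ RA pulls that are suboptimal under $\mu$. Consistency thus gives $\mathbb P_\mu(E)=o(T^{-1+\epsilon/4})$.

The log-likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\mu$ is a random walk with drift $d(\nu_i,q)$ under $\mathbb P_\nu$, evaluated at the pull count of item $i$. By the strong law of large numbers, its maximum over $(1-\epsilon)c_in$ steps is at most $(1-\epsilon/2)n$ with probability tending to one. Hence
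$$\mathbb P_\nu(E)\le T^{1-\epsilon/2}\,\mathbb P_\mu(E)+o(1)\to0.$$

Off $E$, item $i$ has at least $((1-\epsilon)c_in-N_i)_+$ RA pulls. Sum over $i$ with weights $\Delta_i$, let $\epsilon\to0$, and apply (6). ∎

### B.2 Proof of Theorem 6

If $\Lambda=\emptyset$, every strategy wins, $V=0$, and Lemma 5 suffices. Assume $\Lambda\ne\emptyset$, and fix $K$ and $\nu\in I^L$.

**Step 1: Backward induction.** For a complete play of $\mathcal G_K$, define
$$\Phi_\mu=\min\{\beta-J(\mu),\ \alpha(\mu)S^*_\mu-S_\mu(w)\},\qquad\Phi^K=\sup_{\mu\in\Lambda}\Phi_\mu.$$
The agent wins exactly when $\Phi^K\le0$. The functions $\Phi_\mu$ are uniformly bounded and uniformly Lipschitz on the compact set of plays. So $\Phi^K$ is continuous. By the Arzelà–Ascoli theorem, for each $\epsilon>0$ there is also a finite set $\Lambda'\subset\Lambda$ such that
$$\max_{\mu\in\Lambda'}\Phi_\mu\ge\Phi^K-\epsilon\qquad\text{on all plays}.\tag{7}$$

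For a partial play $p$ of $k-1$ rounds, define recursively
$$\Phi^{k-1}(p)=\max_{\lambda\in I^L}\ \min_{u\in W_{\tau/K}}\Phi^k(p,\lambda,u).$$
For $\mathbf u=(u^1,\dots,u^K)$, let
$$\Psi(\mathbf u)=\max_{0\le k\le K}\Phi^k(\nu,u^1,\dots,\nu,u^k).$$
All these functions are continuous.

Suppose $\Psi(\mathbf u)\le0$. Consider the strategy that follows $\mathbf u$ while Nature announces $\nu$, and plays minimizers in the recursion from the first other announcement onward. It keeps $\Phi^k\le0$ throughout, so it is winning. Consequently,
$$\Psi(\mathbf u)\le0\ \Longrightarrow\ \mathcal G_K\text{ has a winning strategy and }\ \ell_\nu\Big(\sum_ku^k\Big)\ge V_K(\nu).\tag{8}$$

**Step 2: The policy avoids losing positions.** Split the FE phase into $K$ consecutive blocks whose lengths differ by at most one. Let $N^k$ count the pulls in block $k$, and let $U^k$ be $N^k$ rescaled to lie in $W_{\tau/K}$. Then $N^k/n=U^k+o(1)$ uniformly. We claim that
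$$\mathbb P_\nu\big(\Psi(U^1,\dots,U^K)>3\epsilon\big)\to0\qquad\text{for every }\epsilon>0.\tag{9}$$

Suppose not. Then there are $k\in\{0,\dots,K\}$ and $p_0>0$ such that, along a subsequence of horizons,
$$\mathbb P_\nu\big(\Phi^k(\nu,U^1,\dots,\nu,U^k)>3\epsilon\big)\ge p_0.$$

Define a law $\mathbb Q$ for the FE phase by running $\pi$ with reward means $\lambda^j$ in block $j$. For $j\le k$, set $\lambda^j=\nu$. For $j>k$, let $\lambda^j$ be a maximizer in the recursion at the partial play $(\lambda^1,U^1,\dots,\lambda^{j-1},U^{j-1})$. This is a function of the earlier counts, which take finitely many values.

The first $k$ blocks have the same law under $\mathbb Q$ and $\mathbb P_\nu$. After block $k$, the sequence $\Phi^j$ cannot decrease. Hence $\mathbb Q(\Phi^K>3\epsilon)\ge p_0$. By (7), along a further subsequence there is a fixed $\mu\in\Lambda'$ such that
$$\mathbb Q(E)\ge p_0/|\Lambda'|,\qquad\text{where }E=\{\Phi_\mu>2\epsilon\}.$$

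Let $Z=\ln(\mathrm d\mathbb Q/\mathrm d\mathbb P_\mu)$ on the FE history. Under $\mathbb Q$, a pull of item $i$ in block $j$ adds to $Z$ an increment with conditional mean $d(\lambda_i^j,\mu_i)$ and uniformly bounded conditional variance. The conditional means sum to $nJ(\mu)+o(n)$. Chebyshev's inequality for the remaining martingale gives
$$\mathbb Q\big(Z>nJ(\mu)+\epsilon n\big)\to0.$$
On $E$ we have $J(\mu)<\beta-2\epsilon$. Therefore
$$\mathbb P_\mu(E)=\mathbb E_{\mathbb Q}\big[e^{-Z}\mathbf 1_E\big]\ge\big(p_0/|\Lambda'|-o(1)\big)\,T^{-(\beta-\epsilon)}.$$

On $E$ we also have $S_\mu(N/n)<\alpha(\mu)S^*_\mu-2\epsilon+o(1)$. Choose $r<1$ with $r\beta>\beta-\epsilon$ and $(1-r)\alpha(\mu)S^*_\mu<\epsilon$. For large $T$, the event $E$ then implies $\widehat{\rm Save}<r\alpha(\mu){\rm Save}^*$. This contradicts $\pi\in\Pi(r\alpha,r\beta)$ and proves (9).

**Step 3: Conclusion.** By (9), the compact sets $\{\Psi\le\epsilon\}$ are nonempty. They decrease to $\{\Psi\le0\}$ as $\epsilon\downarrow0$, so that set is nonempty too. By (8), $\mathcal G_K$ has a winning strategy.

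By compactness, the minimum of $\ell_\nu(\sum_ku^k)$ over $\{\Psi\le\epsilon\}$ converges to its minimum over $\{\Psi\le0\}$. By (8), the latter is at least $V_K(\nu)$. Since $\ell_\nu\ge0$ on $W_\tau$, (9) gives
$$\liminf_{T\to\infty}\mathbb E_\nu\,\ell_\nu(N/n)\ge V_K(\nu).$$
Take the supremum over $K$ and apply Lemma 5. ∎

## Appendix C. Proof of the Tightness Results

### C.1 Proof of Theorem 7

If $(\alpha,\beta)$ is feasible, Theorem 3 and Lemma 4 show that AT-KLUCB lies in $\overline\Pi(\alpha,\beta)$ and has $\overline{\mathfrak R}\le\mathfrak R^*+V$. Theorem 6 supplies the converse statements. This proves (i).

For (ii), run AT at horizon $T$ with the pair $(r_T\alpha,r_T\beta)$, where
$$r_T=\frac{1+\epsilon_T/\beta}{1-\epsilon_T}\to1.$$
This pair is feasible for large $T$. We have $(1-\epsilon_T)r_T\ge1$ and $(1-\epsilon_T)r_T\beta-\epsilon_T=\beta$. Since $\epsilon_T$ does not depend on the parameters, Theorem 3(i) shows that the policy is $(\alpha,\beta)$-probably saving. Theorem 3(ii) and Lemma 4 give consistency and the regret bound.

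Part (iii) is part (i) with $V=0$. ∎

In the rest of this appendix, we describe strategies in continuous time. The agent distributes mass at unit rate during $[0,\tau)$, and the announcement in force during $[(k-1)\tau/K,k\tau/K)$ is $\lambda^k$. A rule that uses only current and past announcements defines a strategy in every $\mathcal G_K$.

### C.2 Proof of Theorem 8

Put $s=\beta^{1/3}$, so that $\kappa\delta=Cs$. Since $\kappa\le1$ and $\delta\le\overline m-\underline m$, a large $C$ ensures $2Ls\le\tau$. By Lemma 13(iii), $\kappa S^*_\mu\ge Cs/C_0$ for all $\mu\in\Lambda$. The constants in the $O(s)$ terms below do not depend on $C$. For large $C$, each such term is thus at most $\min\{\kappa S^*_\mu,\kappa\delta/4\}$.

**The fallback rule.** Starting at any time no later than $Ls$, give additional mass $s$ to each item in turn. Let $\bar\lambda_i$ be the average of the $i$-th announced mean while item $i$ is served. Spend the remaining mass in proportion to a maximizer $w^\circ\in W_\tau$ of $S_{\bar\lambda}$.

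If $\mu\in\Lambda$ survives, Jensen's inequality gives $s\,d(\bar\lambda_i,\mu_i)<\beta$ for all $i$. Hence $\|\bar\lambda-\mu\|=O(s)$. By (2) and Lemma 13(ii), the final allocation $w$ satisfies
$$S_\mu(w)\ge(1-2Ls/\tau)\,S_\mu(w^\circ)\ge S^*_\mu-O(s)\ge(1-\kappa)S^*_\mu\ge\alpha S^*_\mu.$$
So the fallback rule always wins, which proves feasibility.

**The main rule.** Let $w$ satisfy the constraints of (3) for $(\nu;\Lambda^+,\alpha+\kappa,\beta)$. If there is no such $w$, the upper bound is trivial. In a first stage, give mass $\min\{w_i,s\}$ to each item $i$. If an announcement other than $\nu$ occurs during this stage, switch to the fallback rule. Otherwise, complete the allocation to $w$, whatever is announced later.

Consider the latter case, and let $\mu\in\Lambda$ survive. Then $\sum_i\min\{w_i,s\}\,d(\nu_i,\mu_i)<\beta$. Define $\mu'_i=\nu_i$ if $w_i>s$, and $\mu'_i=\mu_i$ otherwise. Then $\|\mu'-\mu\|=O(s)$, so $\mu'\in\Lambda^+$. Also $\sum_iw_id(\nu_i,\mu'_i)<\beta$. The constraint at $\mu'$ and Lemma 13(ii) give
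$$S_\mu(w)\ge(\alpha+\kappa)S^*_\mu-O(s)\ge\alpha S^*_\mu.$$
The main rule is therefore winning, and it produces $w$ against the constant sequence $\nu$. This proves the upper bound. The lower bound was noted in Section 3. ∎

### C.3 Proof of Theorem 9

Put $\eta=1-\alpha$. The assumptions give $\kappa=o(\eta)$, $\sqrt\beta=o(\eta\delta)$ and $\beta=o(\eta^3)$. It suffices to treat $V$. Indeed, $V\le V^+\le V(\nu;\Lambda,r\alpha,r\beta)$ for $r=1+\eta^2$, and this rescaling changes $\eta$ and $\beta$ by factors $1+o(1)$.

Say that $\mu$ *survives $w$* if $\sum_iw_id(\nu_i,\mu_i)<\beta$. Any such $\mu$ satisfies
$$|\mu_i-\nu_i|=O\big(\sqrt{\beta/w_i}\big).\tag{10}$$
By Theorem 8, we have $V(\nu)\le\ell_\nu(w)$ as soon as
$$\ell_\mu(w)\le(\eta-\kappa)S^*_\mu\qquad\text{for all }\mu\in\Lambda_{\delta/2}\text{ that survive }w.\tag{11}$$
By Lemma 13(iii), a uniform bound $\ell_\mu(w)=O(\sqrt\beta)$ is enough for (11). For the lower bounds, we use $V\ge V_{\rm s}$.

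**Part (c).** Fill the caps in $\mathcal B$ and split the remainder evenly over $\mathcal C$. Then $\ell_\nu(w)=0$, and every $w_i$ is a positive constant. By (10), every survivor is within $O(\sqrt\beta)$ of $\nu$, so (11) holds.

**Part (a), upper bound.** Set $w_i=\beta/e_i$ on $\mathcal A$ and split the remainder evenly over $\mathcal C$. Let $w^\circ\in W_\tau$ be uniform on $\mathcal C$, so that $\|w-w^\circ\|=O(\beta)$.

Let $\mu$ survive $w$. For $i\in\mathcal A$ we have $d(\nu_i,\mu_i)<e_i$. Hence $\mu_i>\theta$, and $\mu_i<\bar\theta$ if $\bar\theta$ is defined. Let $\mu'$ be $\mu$ with its coordinates in $\mathcal C$ reset to $\theta$. Then $\|\mu'-\mu\|=O(\sqrt\beta)$, and $\mathcal C$ is the set of worst items of $\mu'$. We claim that $\ell_{\mu'}(w^\circ)=0$.

- If $d(\theta,\mu'^*)\le|\mathcal C|/\tau$, then $w^\circ$ exceeds no cap, so all of its mass earns the largest gap.
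- Otherwise $|\mathcal A|=1$. Indeed, if $|\mathcal A|\ge2$, then $\bar\theta$ would be defined and we would have $\mu'^*>\bar\theta$. So $\mathcal C$ contains all suboptimal items of $\mu'$, and $w^\circ$ fills all their caps.

Thus $\ell_\mu(w)=O(\sqrt\beta)$, and (11) holds. By Lemma 14, $\ell_\nu(w)=\beta\sum_{i\in\mathcal A}(\nu_i-\theta)/e_i$ for small $\beta$.

**Part (a), lower bound.** Let $w$ minimize (3). The upper bound gives $\ell_\nu(w)=O(\beta)$, so $w_i=O(\beta)$ on $\mathcal A$ by Lemma 14.

Fix $i\in\mathcal A$. Fix $x\in I$ with $x<\theta$, or with $x>\bar\theta$ if $\bar\theta$ is defined. Let $\mu$ be $\nu$ with $\nu_i$ replaced by $x$. The spread $\max_j\mu_j-\min_j\mu_j$ is positive and at least $\nu_2-\nu_L$, so eventually $\mu\in\Lambda_\delta$. No allocation in $W_\tau$ that is supported on $\mathcal C$ is optimal for $\mu$:

- If $x<\theta$, moving a little mass to item $i$ increases $S_\mu$.
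- If $x>\bar\theta$, the caps in $\mathcal C$ sum to less than $\tau$. Moving some excess mass to another item of $\mathcal A$, which now has a positive gap, increases $S_\mu$.

By compactness and continuity, $\ell_\mu(w)$ is eventually bounded away from zero, and so exceeds $\eta S^*_\mu$. Hence $\mu$ cannot survive $w$, which means $w_i\,d(\nu_i,x)\ge\beta$. Letting $x$ tend to $\theta$ or to $\bar\theta$ gives $\liminf w_i/\beta\ge1/e_i$. Lemma 14 completes part (a).

**Part (b), a local expansion.** Suppose that $\mu$ agrees with $\nu$ on $\mathcal B\cup\mathcal C$, has $\mu_i>\theta$ on $\mathcal A$, and has $\mu^*=\nu_1+x$ with $|x|$ small. Since (4) is strict, $\theta$ is also the level of $\mu$. By (1),
$$c_i(\mu)=c_i-\phi_ix+O(x^2)\quad(i\in\mathcal B),\qquad d(\nu_1,\nu_1+x)=\frac{x^2(1+O(x))}{2v(\nu_1)}.$$
In the identity of Lemma 14 for $\ell_\mu(w)$, the terms with $i\in\mathcal B$ therefore add up to
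$$\Gamma_+x_++\Gamma_-x_-+O\Big(x^2+\max_{i\in\mathcal B}|w_i-c_i|\Big).\tag{12}$$
The same identity for $\nu$ shows that $\max_{i\in\mathcal B}|w_i-c_i|=O(\ell_\nu(w))$. The remaining terms for $\mu$ are nonnegative, so
$$\ell_\mu(w)\ge\Gamma_+x_++\Gamma_-x_--O\big(x^2+\ell_\nu(w)\big)\qquad\text{for all }w\in W_\tau.\tag{13}$$
Fix $\epsilon>0$, and put
$$B=\eta S^*_\nu,\qquad M=\frac{2v(\nu_1)\,\beta\max\{L_{\rm g}\Gamma_+^2,\Gamma_-^2\}}{B^2}.$$
Then $M\asymp\beta/\eta^2=o(\eta)$. We must show that $V(\nu)=(1+o(1))(\nu_1-\theta)M$.

**Part (b), upper bound.** Give mass $(1+\epsilon)M/L_{\rm g}$ to each optimal item and $\beta/\eta$ to each other item of $\mathcal A$. Fill the caps in $\mathcal B$ and split the remainder evenly over $\mathcal C$. By Lemma 14,
$$\ell_\nu(w)=(1+\epsilon+o(1))(\nu_1-\theta)M.$$

Let $\mu$ survive $w$. By (10), it differs from $\nu$ by $O(\eta)$ on the optimal items, by $O(\sqrt\eta)$ on the rest of $\mathcal A$, and by $o(\eta)$ on $\mathcal B\cup\mathcal C$. Its maximum is therefore attained at an optimal item of $\nu$, and $x=\mu^*-\nu_1=O(\eta)$.

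- If $x>0$, some optimal item has moved by $x$, so $(1+\epsilon)(M/L_{\rm g})\,d(\nu_1,\nu_1+x)<\beta$.
- If $x<0$, every optimal item has moved down by at least $|x|$, so $(1+\epsilon)M\,d(\nu_1,\nu_1+x)<\beta$.

In both cases, $\Gamma_+x_++\Gamma_-x_-\le(1+o(1))B/\sqrt{1+\epsilon}$.

Reset the coordinates of $\mu$ in $\mathcal B\cup\mathcal C$ to those of $\nu$. This changes $\ell_\mu(w)$ by $o(\eta)$. In Lemma 14 for the resulting instance, the terms in $\mathcal C$ vanish by (4), and those in $\mathcal A$ are $O(M)=o(\eta)$. By (12),
$$\ell_\mu(w)\le\frac{\eta S^*_\nu}{\sqrt{1+\epsilon}}+o(\eta).$$
Since $S^*_\mu\to S^*_\nu$ uniformly over survivors, (11) eventually holds.

**Part (b), lower bound.** Let $w$ minimize (3), so that $\ell_\nu(w)=O(M)=o(\eta)$. Form $\mu$ from $\nu$ in one of two ways:

- raise one optimal item by $(1+\epsilon)B/\Gamma_+$; or
- lower all optimal items by $(1+\epsilon)B/\Gamma_-$.

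Eventually $\mu\in\Lambda_\delta$, and (13) gives $\ell_\mu(w)\ge(1+\epsilon)B-o(\eta)>\eta S^*_\mu$. So none of these instances survives $w$. It follows that
$$\min_{i\le L_{\rm g}}w_i\ge(1-o(1))\frac{2v(\nu_1)\beta\,\Gamma_+^2}{(1+\epsilon)^2B^2},\qquad\sum_{i\le L_{\rm g}}w_i\ge(1-o(1))\frac{2v(\nu_1)\beta\,\Gamma_-^2}{(1+\epsilon)^2B^2}.$$
By Lemma 14, $\ell_\nu(w)\ge(1-o(1))(\nu_1-\theta)M/(1+\epsilon)^2$. Letting $\epsilon\to0$ in both bounds proves (b). ∎

### C.4 Proof of Corollary 10

Put $\eta=1-\alpha$. By Theorem 8, $\beta=(\eta\delta/C)^3$ is feasible.

For the converse, choose $\nu_L$ and $\nu_1$ in the interior of $I$ with $\nu_1-\nu_L>\delta$ and $c_L<\tau$. Choose $\nu_2=\dots=\nu_{L-1}<\nu_1$ so close to $\nu_1$ that $c_2>\tau$. This instance lies in $\Lambda_\delta$ and is in phase (b).

If $(\alpha,\beta)$ is feasible, some $w$ satisfies the constraints of (3) at $\nu$. The constraint for $\mu=\nu$ gives $\ell_\nu(w)=O(\eta)$, so $w_1=O(\eta)$ by Lemma 14.

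Now raise $\nu_1$ by $C_1\eta$ to obtain $\mu\in\Lambda_\delta$. For a large constant $C_1$ and small $\eta$, (13) gives $\ell_\mu(w)>\eta S^*_\mu$. Hence $\mu$ does not survive $w$, and
$$\beta\le w_1\,d(\nu_1,\nu_1+C_1\eta)=O(\eta^3).$$
∎

### C.5 Proof of Proposition 11

**Upper bound.** For Bernoulli distributions, Jensen's inequality gives
$$d(x,p)+d(x,q)\ge-2\ln\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).$$
For distinct $p,q\in\{a,b,b^-\}$, the right-hand side is at least $2\chi$. Put $s=\beta/\chi$ and $s_0=\beta/(k\,d(a,b^-))$. Then $s_0\le s$ and $Ls<(1-\alpha)\tau$.

In a first stage, give mass $s_0$ to each good item of $\nu$ and mass $s$ to each bad item. There are two cases.

*An announcement other than $\nu$ occurs in this stage.* Raise the mass of every item to $s$. Any two distinct instances of $\Lambda^{(k)}$ have now accumulated $J(\mu)+J(\mu')\ge2\chi s=2\beta$, so at most one can survive. Spend the remainder in proportion to its oracle allocation, or arbitrarily if there is none. By (2), this saves at least a fraction $1-Ls/\tau\ge\alpha$, so the agent wins.

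*Only $\nu$ is announced in this stage.* Split the remainder evenly over the bad items. A survivor $\mu$ has $\mu_i=b$ on these items and has fewer than $k$ coordinates equal to $b^-$. It is therefore a relabeling of one of the first two instances, and $\mu^*=a$. Since $\gamma\le1$, no bad item exceeds its cap, and
$$S_\mu(w)\ge\varepsilon(\tau-L_{\rm g}s_0)\ge\alpha\varepsilon\tau\ge\alpha S^*_\mu.$$

So the strategy is winning, and $V(\nu)\le\varepsilon L_{\rm g}s_0$.

**Lower bound.** This half is the perturbation argument of HZT, written in terms of (3). Let $w$ satisfy the constraints of (3), and let $y$ be its mass on the good items. Then $\ell_\nu(w)\ge\varepsilon y$, and the constraint for $\nu$ gives $y\le(1-\alpha)\tau$. Form $\mu$ by lowering to $b^-$ the $k$ good items with the least mass.

- If $k<L_{\rm g}$, then $S^*_\mu=2\varepsilon\tau$, because $k\ge\tau d(b^-,a)$. On the other hand, $S_\mu(w)\le\varepsilon(\tau+y)\le\varepsilon\tau(2-\alpha)<2\alpha\varepsilon\tau$.
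- If $k=L_{\rm g}$, then $S^*_\mu=\varepsilon\tau$, because $L_{\rm g}\ge L_{\rm b}$ and
$$d(b^-,b)=\sum_{l\ge1}\frac{(2\varepsilon)^{2l}}{2l(2l-1)}\le\sum_{l\ge1}\frac{(2\varepsilon)^{2l}}{2l}=d(b,a).$$
On the other hand, $S_\mu(w)\le\varepsilon y<\alpha\varepsilon\tau$.

In both cases $\mu$ cannot survive $w$. Hence $(ky/L_{\rm g})\,d(a,b^-)\ge\beta$, that is, $y\ge L_{\rm g}s_0$.

The assumptions on $(\alpha,\beta)$ are strict and the formula is continuous in $\beta$, so $V^+=V$. ∎

### C.6 Proof of Proposition 12

Let $\bar c=1/d(b,a)$, so that $\tau=\gamma L_{\rm b}\bar c$. Every $\mu\in\Lambda$ has $S^*_\mu=(a-b)\tau$.

**Sufficiency.** Call an item *open* while its mass is below $\bar c$, and *closed* afterwards. Under the current announcement $\lambda$, serve the open items at rates proportional to $1/d(\lambda_i,b)$. If some open items have $\lambda_i=b$, serve only those, at equal rates. Under this rule, $\int d(\lambda_i,b)\,\mathrm dw_i$ has a common value $Z$ for all open items and is at most $Z$ for closed items.

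Suppose that $S_\mu(w)<\alpha S^*_\mu$ at the end, and let $G$ be the set of good items of $\mu$. No mass exceeds $\bar c$, so the bad items of $\mu$ have total mass below $\alpha\tau$. Hence at most $j$ of them are closed, and $G$ has mass above $(1-\alpha)\tau$. Therefore
$$\begin{aligned}J(\mu)&\ge\sum_{i\in G}\int d(\lambda_i,a)\,\mathrm dw_i+(L_{\rm b}-j)Z\\&\ge\sum_{i\in G}\int\Big(d(\lambda_i,a)+\frac{L_{\rm b}-j}{L_{\rm g}}d(\lambda_i,b)\Big)\mathrm dw_i\ \ge\ (1-\alpha)\tau\psi.\end{aligned}$$
So the rule is winning if $\beta\le(1-\alpha)\tau\psi$. Against the constant sequence $\nu$ it serves only bad items, which gives $V(\nu)=0$.

**Necessity.** Let $\beta>(1-\alpha)\tau\psi$. Nature announces $b$ on a fixed set $H$ of $j$ items, and announces the minimizer $x$ defining $\psi$ on all other items. After each round, let $G$ be the $L_{\rm g}$ items outside $H$ with the most mass, and let $y$ be their total mass. Let $y'=\sum_{i\in H}(w_i-\bar c)_+$, where $w$ is the current allocation.

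The sum $y+y'$ grows by at most $\tau/K$ per round. If Nature continued to the end, the mass outside $H$ would be at least $\tau-j\bar c-y'$. By the assumption on $\alpha$, we would then have
$$y+y'\ge(\tau-j\bar c)\frac{L_{\rm g}}{L-j}>(1-\alpha)\tau.$$

Consider the first round after which $y+y'>(1-\alpha)\tau$, and freeze $G$, $y$ and $y'$ at that time. Let $\mu\in\Lambda$ have good set $G$. Nature announces $\mu$ in all later rounds, which adds nothing to $J(\mu)$.

The final saving on $\mu$ is at most $(a-b)(\tau-y-y')<\alpha S^*_\mu$. At the switching time, each of the $L_{\rm b}-j$ items outside $G\cup H$ has mass at most $y/L_{\rm g}$. Hence
$$J(\mu)\le y\psi\le\big((1-\alpha)\tau+\tau/K\big)\psi,$$
which is below $\beta$ for large $K$. For such $K$, the agent has no winning strategy. ∎

## Appendix D. Technical Lemmas

**Lemma 13.** There is a constant $C_0$, depending only on the family, $I$, $L$ and $\tau$, such that:

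(i) on $I^2$, the divergence $d$ is $C_0$-Lipschitz and $d(x,y)\ge(x-y)^2/C_0$;

(ii) $S_\mu(w)$, $S^*_\mu$ and $\ell_\mu(w)$ are $C_0$-Lipschitz in $(\mu,w)\in I^L\times[0,2\tau]^L$;

(iii) $S^*_\mu\ge\delta/C_0$ for all $\mu\in\Lambda_\delta$.

*Proof.* Part (i) follows from (1), since $v$ is continuous and positive on $I$.

For (ii), when $w_i\le2\tau$ we may replace $c_i(\mu)$ by $1/\max\{d(\mu_i,\mu^*),1/(2\tau)\}$ without changing $S_\mu(w)$. This replacement is bounded and Lipschitz in $\mu$. Hence $S_\mu(w)$ is Lipschitz, and so is its maximum over $W_\tau$.

For (iii), put all the mass on a worst item. This saves at least $\delta\min\{\tau,1/d(\underline m,\overline m)\}$. ∎

**Lemma 14.** Let $\theta$ be one of the means of $\mu$, and suppose that $\sum_{\mu_i<\theta}c_i\le\tau\le\sum_{\mu_i\le\theta}c_i$, where $c_i=c_i(\mu)$. Then, for all $w\in W_\tau$,
$$\ell_\mu(w)=\sum_{i:\mu_i<\theta}(\theta-\mu_i)(c_i-w_i)_++\sum_{i:\mu_i>\theta}(\mu_i-\theta)\min\{w_i,c_i\}+(\mu^*-\theta)\sum_i(w_i-c_i)_+ .$$
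In particular, $\ell_\mu(w)\ge\sum_{i:\mu_i>\theta}(\mu_i-\theta)w_i$.

*Proof.* Writing $\Delta_i=(\theta-\mu_i)+(\mu^*-\theta)$ gives
$$S_\mu(w)=\sum_i(\theta-\mu_i)\min\{w_i,c_i\}+(\mu^*-\theta)\Big(\tau-\sum_i(w_i-c_i)_+\Big).$$
So the right-hand side of the claimed identity equals
$$\sum_{i:\mu_i<\theta}(\theta-\mu_i)c_i+(\mu^*-\theta)\tau-S_\mu(w).$$
It is nonnegative on $W_\tau$. It vanishes when $w$ fills the caps below $\theta$ and splits the remainder evenly over the items with mean $\theta$. Hence it equals $S^*_\mu-S_\mu(w)$. The last claim follows from $\mu_i-\theta\le\mu^*-\theta$. ∎
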